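\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\BX}{\mathbb{X}}
\newcommand{\Bt}{\widetilde{B}^{2-2/p}_{q,p}(\Omega)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\step}[1]{\medskip\noindent\underline{Step #1}:}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A sharp threshold for uniform stabilization of Navier--Stokes equations
in $L^q$-based Besov spaces, $q>d/2$, and norm inflation below the energy space
in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

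\begin{document}
\maketitle

\begin{abstract}
\noindent Lasiecka, Priyasad and Triggiani stabilized the Navier--Stokes equations
in dimension $d=2,3$ near an unstable equilibrium, by a finite dimensional feedback
localized on a subdomain $\omega$, in the Besov spaces $B^{2-2/p}_{q,p}$ with
$1<p<2q/(2q-1)$ and $q>d$. We study how far the condition $q>d$ can be relaxed.
Assume that the force is bounded, that $\omega$ is not dense in the flow domain,
and that $q>d/2$, which is no restriction for $d=2$. For the above $p$, local
uniform stabilization is then possible if and only if $2/p+d/q\le3$, that is, if
and only if the space embeds in $L^d$. Solutions are taken in the class
$L^2_tH^1_x\cap L^4_{t,x}$, which contains all strong solutions and all planar
Leray--Hopf solutions. Beyond the threshold there are smooth perturbations of norm
at most $\varepsilon$ whose norm exceeds $1/\varepsilon$ before time $\varepsilon$,
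whatever control is applied. For $d=2$ this appears to be new even without force
and control: it gives norm inflation for the planar Navier--Stokes equations in
$L^q$ and in $B^s_{q,p}$, for $1<q<2$, $0<s<2/q-1$, $1\le p<\infty$. The example is
built from two concentric polygons of vortices of opposite signs, which expand and
carry a thin jet from small to large scales.
\end{abstract}

\section{Introduction}

\subsection{The controlled Navier--Stokes system}

Let $\Omega\subset\R^d$, $d=2,3$, be a bounded connected open set with smooth
boundary. Let $\omega\subset\Omega$ be open and nonempty, with characteristic
function $m$. Given a viscosity $\nu>0$ and a force $f\in L^\infty(\Omega)$, we
consider
\begin{equation}\label{NS}
\begin{aligned}
&y_t-\nu\Delta y+(y\cdot\nabla)y+\nabla\pi=f+mu,\qquad \dv y=0
   \qquad\text{in }(0,\infty)\times\Omega,\\
&y|_{\partial\Omega}=0,\qquad y(0)=y_0,
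\end{aligned}
\end{equation}
where $u$ is the control.

\medskip
\noindent\textbf{Notation:} We put $(a\otimes b)_{jk}=a_jb_k$,
$(\nabla v)_{jk}=\partial_kv_j$ and $(\dv G)_j=\sum_k\partial_kG_{jk}$. The ball of
radius $R$ about the origin is $B_R$, and $\norm{\cdot}_b$ is the $L^b$-norm in the
space variable.

\subsection{Equilibrium solution and translated $z$-problem}

We fix a steady solution $y_e$ of \eqref{NS} with $u=0$. It belongs to
$W^{2,b}(\Omega)$ for every $b<\infty$ \cite{Ga}, and it may be stable or unstable.
The perturbation $z=y-y_e$ satisfies
\begin{equation}\label{zeq}
\begin{aligned}
&z_t-\nu\Delta z+\dv(z\otimes z+y_e\otimes z+z\otimes y_e)+\nabla\widetilde\pi=mu,
  \qquad \dv z=0,\\
&z|_{\partial\Omega}=0,\qquad z(0)=z_0 .
\end{aligned}
\end{equation}

\subsection{Main goal}

The state space of Lasiecka, Priyasad and Triggiani \cite{LPT} is
\begin{equation}\label{tight}
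\Bt=\big\{g\in B^{2-2/p}_{q,p}(\Omega):\ \dv g=0,\ g\cdot n|_{\partial\Omega}=0\big\},
\qquad 1<p<\frac{2q}{2q-1}.
\end{equation}
The narrow range of $p$ is chosen so that initial data need not satisfy the no-slip
condition. Their Theorem 2.5 gives a finite dimensional feedback and constants
$\rho,M,\widetilde\gamma>0$ for which
\begin{equation}\label{decay}
\norm{z(t)}_{\Bt}\le Me^{-\widetilde\gamma t}\norm{z_0}_{\Bt}\quad(t\ge0)
\qquad\text{whenever }\norm{z_0}_{\Bt}\le\rho .
\end{equation}
Their linear theory holds for all $1<q<\infty$, while the nonlinear result requires
$q>d$. We ask \emph{for which pairs $(p,q)$ in \eqref{tight} the estimate
\eqref{decay} can be achieved by any control at all}, linear or not, in feedback
form or not.

For $q>d/2$, $\Omega\setminus\overline\omega\ne\emptyset$, and solutions as in
Definition \ref{sol} below, the answer is: exactly when
\begin{equation}\label{line}
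\frac2p+\frac dq\le3 .
\end{equation}
For $q<d$ this leaves the interval $2q/(3q-d)\le p<2q/(2q-1)$. It is nonempty for
every $q>1$ if $d=2$, and for $q>2$ if $d=3$. Thus the theorem of \cite{LPT} extends
well below $q=d$. Yet for each $q\in(d/2,d)$ it fails when $p$ is close to $1$, and
no other choice of control repairs it.

\subsection{Qualitative orientation}

\subsubsection{Past literature}

\textbf{Stabilization.} Finite dimensional interior stabilization in Hilbert spaces
goes back to Barbu and Triggiani \cite{BT}. The spaces \eqref{tight} are used in
\cite{LPT} for interior controls and in \cite{LPT2} for tangential boundary
controls. Small-time global controllability with no-slip walls was recently obtained
in \cite{HLZ,LLWZ}, and semiglobal stabilization in $H^1$, for $d=3$, in
\cite{HHLZ}. In view of these results one might expect that a strong enough control
can overcome any difficulty caused by the choice of norm.

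\medskip
\noindent\textbf{Critical and supercritical spaces.} Equality in \eqref{line} defines
the scaling-critical spaces of maximal regularity theory; see Pr\"uss and Wilke
\cite{PW}. Norm inflation for the uncontrolled equations was found by Bourgain and
Pavlovi\'c \cite{BP} in $\dot B^{-1}_{\infty,\infty}$. In $\R^3$, Luo \cite{Lu1,Lu2}
proved it in $\dot B^s_{q,p}$ for $-3<s-3/q<-1$, $s\ne0$, and Chen and Xie \cite{CX}
proved it in $L^q$, $2<q<3$. Barker and Hu \cite{BH} treat slightly supercritical
spaces. These supercritical examples rely on axisymmetric flows, through the mixing
of swirl or the expansion of vortex rings, and so they need the third dimension. In
the plane, Cheskidov and Luo \cite{CL} constructed nonunique weak solutions in
$C_tL^q$, $q<2$, outside the energy class. We know of no earlier example of norm
inflation for smooth planar Navier--Stokes flows in a supercritical space with
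$s\ge0$ and $q>1$.

\subsubsection{Comparison with prior work}

Two things are added here.
\begin{enumerate}[1.]
\item \textbf{A planar growth mechanism.} We show that smooth planar Euler flows can
multiply the $L^q$-norm of the velocity, $1<q<2$, by an arbitrarily large factor.
Self-similar motions of two concentric vortex polygons are classical; see Novikov and
Sedov \cite{NS}, Aref \cite{Ar}, and in particular Koiller et al.\ \cite{KPRG}. Grotto
and Pappalettera \cite{GP} placed an expanding vortex triple in the field of other
vortices. Our observation is that, when the polygons have many vertices, the jet
between them is much larger in $L^q$ than the field of their net circulation. We also
show that the expansion survives when this circulation is screened by a third polygon.

\item \textbf{Inflation under every control.} The growth takes place in a small ball,
and we show that nothing done outside the ball can keep the norm bounded. This is not
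a perturbation statement, since the control is unrestricted and acts instantly through
the pressure. The proof uses Wolf's local pressure \cite{Wo} in a relative energy
inequality. A local energy inequality of this type, without the comparison flow, was
used by Chae and Wolf \cite{CW}.
\end{enumerate}
The other ingredients are adaptations. Rescaling an inviscid solution until viscosity
is negligible is the scheme of \cite{CCT,Lu1}. The three-dimensional Euler example in
Appendix \ref{app} uses the mixing mechanism of \cite{DM,Lu1,Lu2}. The sufficiency of
\eqref{line} combines the linear theory of \cite{LPT} with a critical product estimate
in the spirit of \cite{PW}.

\subsection{Function spaces and the class of solutions}

Let $1<q<\infty$ and $1\le p<\infty$. For $0<s<1$ put
\[
[v]=\Big(\int_{\R^d}\big(|h|^{-s}\norm{v(\cdot+h)-v}_{q}\big)^p\frac{dh}{|h|^d}\Big)^{1/p},
\qquad \norm{v}_{X(\R^d)}=\norm{v}_q+[v],
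\]
so that $X=B^s_{q,p}$. The choice $p=q$ gives $W^{s,q}$. For $s=0$ we let $X=L^q$ and
$[v]=\norm{v}_{X(\R^d)}=\norm{v}_q$. For an open set $O$, the space $X(O)$ consists of
the restrictions to $O$, with the quotient norm. On $\Omega$ this norm is equivalent
to the interpolation norm of \cite{LPT}, see \cite{Tr}, and we use it on $\Bt$ with
$s=2-2/p$. We need three elementary properties.
\begin{enumerate}
\item[(P1)] $[v(\cdot/\delta)]=\delta^{d/q-s}[v]$. The seminorm is invariant under
translations and rotations, and it does not increase under convolution with a
probability density.
\item[(P2)] $c\,|h|^{-s}\norm{v(\cdot+h)-v}_q\le[v]\le C\norm{v}_{W^{1,q}}$ for all
$h\ne0$.
\item[(P3)] If $v_n\to v$ in $L^2_{\rm loc}(\R^d)$, then $[v]\le\liminf[v_n]$.
\end{enumerate}
For the first inequality in (P2), write $h=k+(h-k)$ and average over
$|k-h/2|<|h|/4$. Property (P3) follows from Fatou's lemma. In the range \eqref{tight}
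we have $p<2\le d$. Hence the Sobolev embedding theorem for Besov spaces and scaling
show that $X(\Omega)\hookrightarrow L^d(\Omega)$ if and only if $s\ge d/q-1$, which is
\eqref{line}.

Put $\calE(\tau,O)=L^2(0,\tau;H^1(O))\cap L^4((0,\tau)\times O)$.

\begin{definition}\label{sol}
Let $D$ be a ball and $y_e\in L^\infty(D)$. A \emph{local solution} in
$(0,\tau)\times D$ with datum $z_0$ is a divergence free $z\in\calE(\tau,D)$ such that
\begin{equation}\label{weak}
\int_0^\tau\!\!\int\Big(z\cdot\varphi_t-
(\nu\nabla z-z\otimes z-y_e\otimes z-z\otimes y_e):\nabla\varphi\Big)dx\,dt
+\int z_0\cdot\varphi(0)\,dx=0
\end{equation}
for all divergence free $\varphi\in C_c^\infty([0,\tau)\times D)$. Nothing is
prescribed on $\partial D$.

A \emph{controlled solution} of \eqref{zeq} on $(0,\tau)$ is a divergence free
$z\in\calE(\tau,\Omega)$ with zero trace that satisfies \eqref{weak} in $\Omega$, with
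the term $\iint mu\cdot\varphi$ added on the left, for some integrable $u$. We call
$y_e$ \emph{uniformly stabilizable} in $\Bt$ if there are $\rho,M,\widetilde\gamma>0$
such that each $z_0$ of norm at most $\rho$ has a trajectory that is a controlled
solution on every $(0,\tau)$ and satisfies \eqref{decay}.
\end{definition}

The class $\calE$ contains all strong solutions. For $d=2$ it contains all
Leray--Hopf solutions, by Ladyzhenskaya's inequality. A controlled solution restricts
to a local solution on every ball $D\subset\Omega\setminus\overline\omega$.

\subsection{Auxiliary results: linear feedback, Euler flows, point vortices, local
pressure}\label{aux}

\begin{enumerate}[(a)]
\item \textbf{Linear feedback and maximal regularity}
\cite[Theorems 2.2 and 7.1, Section 2.7]{LPT}. Let $1<q<\infty$ and let $p$ be as in
\eqref{tight}. Let $P_q$ be the Helmholtz projection, and let
$\mathcal A_qw=P_q(\nu\Delta w-(y_e\cdot\nabla)w-(w\cdot\nabla)y_e)$ have the domain
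$\mathcal D=W^{2,q}\cap W^{1,q}_0\cap L^q_\sigma(\Omega)$, with the $W^{2,q}$-norm. Put
\[
\BX=L^p(0,\infty;\mathcal D)\cap W^{1,p}(0,\infty;L^q_\sigma)\cap C_b([0,\infty);\Bt),
\]
with the sum of the three norms. There is a bounded operator $F$ of finite rank on
$L^q_\sigma(\Omega)$ such that the problem $w'=\mathcal A_qw+P_q(mFw)+g$, $w(0)=z_0$,
has a unique solution, and
\begin{equation}\label{MR}
\norm{w}_{\BX}\le C_1\big(\norm{z_0}_{\Bt}+\norm{g}_{L^p(0,\infty;L^q_\sigma)}\big).
\end{equation}
No other property of $F$ is used.

\item \textbf{Euler flows} \cite[Chapters 2--4]{MB}. A \emph{smooth Euler flow} on
$[0,T]$ is a solution $U$ of the incompressible Euler equations that lies in
$C^1([0,T];H^k(\R^d))$ for all $k$. Divergence free data in $\bigcap_kH^k$ generate
such a flow for as long as the $H^3$-norm stays bounded, and for all times if $d=2$.
If the initial vorticity has compact support and zero integral, these properties
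persist, and the Biot--Savart law gives
\begin{equation}\label{tail}
|U(t,x)|\le C(1+|x|)^{-d},\qquad 0\le t\le T.
\end{equation}
This applies in particular when $U(0)$ has compact support.

\item \textbf{Desingularization of point vortices} (Marchioro and Pulvirenti
\cite{MP}). Let $K(x)=x^\perp/(2\pi|x|^2)$. Let $x_1(t),\dots,x_n(t)$, $0\le t\le T$,
be a solution without collisions of
\begin{equation}\label{PV}
\dot x_k=\sum_{l\ne k}\Gamma_lK(x_k-x_l),\qquad \Gamma_k\in\R\setminus\{0\}.
\end{equation}
Let $\phi\in C_c^\infty(B_1)$ be a probability density and
$\phi_\epsilon=\epsilon^{-2}\phi(\cdot/\epsilon)$. Consider the planar Euler flow with
initial vorticity $\sum_k\Gamma_k\phi_\epsilon(\cdot-x_k(0))$. For every $\eta>0$ and
all small $\epsilon$, the $k$th summand, transported by this flow, is supported within
distance $\eta$ of $x_k(t)$ for $0\le t\le T$.

\item \textbf{Local pressure} \cite{Wo}, \cite[Theorem IV.6.1]{Ga}. Let $B$ be a ball
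and $1<b<\infty$. For $g\in W^{-1,b}(B)$, let $\Pi g$ be the pressure of zero mean in
the Stokes problem $-\Delta w+\nabla\Pi g=g$, $\dv w=0$, $w\in W^{1,b}_0(B)$. Then
\begin{equation}\label{Pi}
\norm{\Pi\dv G}_b\le C\norm{G}_b,\qquad \norm{\nabla\Pi g}_b\le C\norm{g}_b,
\end{equation}
with $C$ independent of the radius. The operator $I-\nabla\Pi$ annihilates gradients,
and $\Pi g$ is harmonic if $\dv g=0$.

\item \textbf{Iteration lemma} \cite[Chapter V, Lemma 3.1]{Gi}. Let $Y\ge0$ be bounded
on $[R_1,R_2]$, and suppose that $Y(R')\le\frac12Y(R)+A(R-R')^{-k}$ whenever
$R_1\le R'<R\le R_2$. Then $Y(R_1)\le C_kA(R_2-R_1)^{-k}$.
\end{enumerate}

\section{Main results}

\subsection{Orientation}

\step{1} We construct smooth Euler flows that amplify the seminorm $[\,\cdot\,]$ by any
prescribed factor. This is Theorem \ref{euler}.

\step{2} We shrink such a flow into a given ball. In a supercritical space its Reynolds
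number then tends to infinity while its seminorm stays fixed. Every local solution that
remains bounded in $L^q$ must follow the rescaled flow. This gives Theorem
\ref{inflation}.

\step{3} We show in Theorem \ref{positive} that the feedback of \cite{LPT} works up to
and including the critical line. Theorem \ref{main} combines the two directions and is
the main result.

\subsection{Unbounded amplification by smooth Euler flows}

\begin{thm}\label{euler}
Let $1\le p<\infty$ and assume one of the following:
\begin{align}
&d=2,\qquad 1<q<2,\qquad 0\le s<\tfrac2q-1;\label{r2}\\
&d=3,\qquad \tfrac32<q<3,\qquad 0<s<\tfrac3q-1.\label{r3}
\end{align}
For every $\Lambda>0$ there are $T>0$ and a smooth Euler flow $U$ on $[0,T]$ such that
$U(0)\in C_c^\infty(\R^d)$ and $[U(T)]>\Lambda[U(0)]$.
\end{thm}

\noindent The proof is in Sections \ref{rings} and \ref{plane} for $d=2$, and in
Appendix \ref{app} for $d=3$.

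\subsection{Norm inflation that no action from outside a ball can prevent}

\begin{thm}\label{inflation}
Let $1\le p<\infty$ and assume \eqref{r2} or \eqref{r3}. Let $D\subset\R^d$ be a ball,
$y_e\in L^\infty(D)$ and $\nu,\varepsilon>0$. There is a divergence free
$z_0\in C_c^\infty(D)$ with $\norm{z_0}_{X(\R^d)}\le\varepsilon$ such that every local
solution in $(0,\varepsilon)\times D$ with datum $z_0$ satisfies
\[
\esssup_{0<t<\varepsilon}\norm{z(t)}_{X(D)}>1/\varepsilon .
\]
\end{thm}

\noindent The proof is in Section \ref{transplant}.

\begin{rmk}
Take $d=2$ and $y_e=0$. The theorem applies to the global smooth Navier--Stokes flow
with datum $z_0$ in $\R^2$, on a torus, or in a bounded domain. Thus the planar
equations without force exhibit norm inflation in $L^q$, $1<q<2$, and in all the
spaces $B^s_{q,p}$ and $W^{s,q}$ with $s>0$ allowed by \eqref{r2}.
\end{rmk}

\subsection{Well-posedness and uniform stabilization of the feedback $z$-problem up to
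the critical line}

\begin{thm}\label{positive}
Let $d=2,3$, $1<q<\infty$, $1<p<2q/(2q-1)$ and $2/p+d/q\le3$. Let $F$ be as in Section
\ref{aux}(a). There are $\rho,M,\widetilde\gamma>0$ such that, for
$\norm{z_0}_{\Bt}\le\rho$, problem \eqref{zeq} with $u=Fz$ has a unique solution
$z\in\BX$. It belongs to $\calE(\tau,\Omega)$ for every $\tau$ and satisfies
\eqref{decay}.
\end{thm}

\noindent The proof is in Section \ref{suff}.

\subsection{The exact range of uniform stabilization for $q>d/2$}

\begin{thm}\label{main}
Let $d=2,3$, $q>d/2$ and $1<p<2q/(2q-1)$. Let $y_e$ be any equilibrium with
$f\in L^\infty(\Omega)$, and assume $\Omega\setminus\overline\omega\ne\emptyset$. Then
$y_e$ is uniformly stabilizable in $\Bt$, in the sense of Definition \ref{sol}, if and
only if $2/p+d/q\le3$. If $2/p+d/q>3$, the following hold for every $\varepsilon>0$.
\begin{enumerate}[(i)]
\item There is a divergence free $z_0\in C_c^\infty(\Omega)$ with
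$\norm{z_0}_{\Bt}\le\varepsilon$ such that every controlled solution on
$(0,\varepsilon)$ satisfies
$\esssup_{0<t<\varepsilon}\norm{z(t)}_{\Bt}>1/\varepsilon$.
\item Given $x_*\in\Omega\setminus\overline\omega$, there is $z_0\in\Bt$ of norm at
most $\varepsilon$, smooth away from $x_*$, with the following property. Let $\tau>0$,
and let $z$ be a local solution in $(0,\tau)\times D$ with datum $z_0$ for every ball
$D$ with $\overline D\subset\Omega\setminus(\overline\omega\cup\{x_*\})$. Then
$z\notin L^\infty(0,\tau;\Bt)$.
\end{enumerate}
\end{thm}

\noindent The proof is in Section \ref{last}.

\begin{rmk}
The proof of (i) and (ii) does not use the boundary condition, so boundary controls
such as those of \cite{LPT2} do not remove the obstruction. For smooth $y_e$, the
datum in (i) can be driven exactly to zero before time $\varepsilon$
\cite[Theorem 4]{HLZ}. Part (i) says that every such trajectory first leaves the ball
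of radius $1/\varepsilon$. For $d=3$ we do not treat $q\le3/2$, nor weak solutions
outside $L^4_{t,x}$.
\end{rmk}

\section{Expansion of two vortex polygons inside a third}\label{rings}

We identify $\R^2$ with $\mathbb C$. For a large integer $N$, let $\lambda\in(0,1)$ be
the root of $(N-1)(1-\lambda)^2=2\lambda$. Equivalently,
\begin{equation}\label{lam}
c_N(1+\lambda^2)=\lambda,\qquad c_N=\frac{N-1}{2N}.
\end{equation}
Put
\[
\gamma=\frac1{1-\lambda},\qquad
(\gamma_1,\gamma_2,\gamma_3)=(\gamma,-\lambda\gamma,-1),\qquad w_*=\lambda^{N/2}.
\]
Then $\gamma_1+\gamma_2+\gamma_3=0$. As $N\to\infty$,
\begin{equation}\label{asym}
\gamma\sim\sqrt{N/2},\qquad \log(1/w_*)\sim\sqrt{N/2}.
\end{equation}

For $j=1,2,3$, the $j$th polygon consists of $N$ vortices, each of circulation
$2\pi\gamma_j/N$, at the points $\zeta_je^{2\pi ik/N}$, $0\le k<N$. By uniqueness,
\eqref{PV} preserves this symmetry. We have
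\[
\sum_{k=0}^{N-1}\frac1{\zeta-\zeta_je^{2\pi ik/N}}=\frac{N\zeta^{N-1}}{\zeta^N-\zeta_j^N},
\qquad \sum_{k=1}^{N-1}\frac1{1-e^{2\pi ik/N}}=\frac{N-1}2 .
\]
Hence the velocity $U^{\rm pv}$ induced by the $3N$ vortices is given by
\begin{equation}\label{vel}
i\zeta\,\overline{U^{\rm pv}(\zeta)}=\sum_{j=1}^3\frac{\gamma_j}{1-(\zeta_j/\zeta)^N},
\end{equation}
and \eqref{PV} reduces to
\begin{equation}\label{red}
i\zeta_j\overline{\dot\zeta_j}=S_j,\qquad
S_j=c_N\gamma_j+\sum_{l\ne j}\frac{\gamma_l}{1-(\zeta_l/\zeta_j)^N}.
\end{equation}
With $r_j=|\zeta_j|$ this gives
\begin{equation}\label{polar}
\frac{d}{dt}r_j^2=2\im S_j,\qquad \frac{\dot\zeta_j}{\zeta_j}=\frac{i\overline{S_j}}{r_j^2}.
\end{equation}

\begin{prop}\label{expand}
There is $N_0$ such that the following holds for all $N\ge N_0$ and all $r_0\in(0,1)$.
The solution of \eqref{red} with
\[
\zeta_1(0)=\sqrt\lambda\,r_0e^{i\pi/(2N)},\qquad \zeta_2(0)=r_0,\qquad \zeta_3(0)=4
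\]
exists without collisions up to a time $T$ at which $r_2(T)=1$. Let
\[
A=\Big\{\zeta:\ 1-\frac2{3\gamma}\le|\zeta|^2\le1-\frac1{3\gamma}\Big\}.
\]
At time $T$ there is no vortex in $A$ or in $\{|\zeta|\ge9\}$, and
\begin{equation}\label{jet}
|U^{\rm pv}(T)|\ge\tfrac34\gamma\ \text{ on }A,\qquad
|U^{\rm pv}(T)|\le\tfrac14\gamma\ \text{ on }\{|\zeta|\ge9\}.
\end{equation}
\end{prop}

\begin{proof}
All requirements that $N$ be large are independent of $r_0$.

\step{1} Put $w=(\zeta_1/\zeta_2)^N$ and $g=w/(1-w)$. Then $w(0)=iw_*$, and
\[
S_1=c_N\gamma+\lambda\gamma g+E_1,\qquad
S_2=(1-c_N\lambda)\gamma+\gamma g+E_2,\qquad
E_j=\frac{-1}{1-(\zeta_3/\zeta_j)^N}.
\]
By \eqref{lam} we have the exact cancellation
\begin{equation}\label{cancel}
S_1-\lambda S_2=E_1-\lambda E_2 .
\end{equation}
Write $\varrho=r_2^2$. We work on the maximal time interval, starting at $0$, on which
the solution exists and
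\begin{equation}\label{boot}
|w-iw_*|\le w_*/4,\qquad 3\le r_3\le5,\qquad \varrho\le1 .
\end{equation}
There $r_1<r_2$, and $(r_j/r_3)^N\le3^{-N}\varrho$ for $j=1,2$. Hence
\begin{equation}\label{err}
|E_1|,\ |E_2|,\ |\im S_3|\le\eta w_*\varrho,\qquad\text{where }\
\eta=4\gamma3^{-N}/w_* .
\end{equation}
By \eqref{asym}, $N\gamma\eta/w_*\to0$ as $N\to\infty$.

\step{2} For large $N$ we have $\im g=\im w/|1-w|^2\ge w_*/2$. By \eqref{polar},
\begin{equation}\label{grow}
\dot\varrho=2\gamma\im g+2\im E_2\ge(\gamma-2\eta)w_*\ge w_* .
\end{equation}
So the interval has length at most $1/w_*$. From \eqref{polar} and \eqref{err} we then
get $|r_3^2-16|\le2\eta$.

Let $J=r_1^2-\lambda\varrho$, so that $J(0)=0$. By \eqref{polar}, \eqref{cancel},
\eqref{err} and \eqref{grow},
\[
|\dot J|\le4\eta w_*\varrho\le4\eta\varrho\dot\varrho,\qquad\text{hence}\qquad
|J|\le2\eta\varrho^2 .
\]
In particular $r_1^2\ge\varrho/2$. Since $|S_2|\le2\gamma$ for large $N$,
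\[
\Big|\frac{\dot w}{w}\Big|=N\Big|\frac{S_1}{r_1^2}-\frac{S_2}{\varrho}\Big|
=N\,\frac{|(E_1-\lambda E_2)\varrho-S_2J|}{r_1^2\varrho}\le12N\gamma\eta .
\]
Therefore $|\log(w/(iw_*))|\le12N\gamma\eta/w_*$, which tends to $0$.

For large $N$, the first two conditions in \eqref{boot} thus hold with a fixed margin.
Since also $r_2\ge r_0$, the configuration stays in a compact set free of collisions.
The interval can therefore end only at a time $T\le1/w_*$ with $\varrho(T)=1$.

\step{3} At time $T$ we have $r_2=1$ and $r_1^N=|w|\le\frac54\lambda^{N/2}$. Also
$\lambda=1-\frac1\gamma\le(1-\frac2{3\gamma})(1-\frac1{3\gamma})$. So, for $\zeta\in A$,
each of $|\zeta_1/\zeta|^N$, $|\zeta/\zeta_2|^N$ and $|\zeta/\zeta_3|^N$ is at most
\[
\tfrac54\big(1-\tfrac1{3\gamma}\big)^{N/2}\le\tfrac54e^{-N/(6\gamma)},
\]
which tends to $0$ by \eqref{asym}. The right side of \eqref{vel} is then
$\gamma(1+o(1))$, uniformly on $A$. For $|\zeta|\ge9$ it is $O(\gamma(5/9)^N)$, because
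$\sum_j\gamma_j=0$ and $r_j\le5$. This proves \eqref{jet}.
\end{proof}

\begin{rmk}
Without the third polygon, \eqref{cancel} gives an exactly self-similar expansion, as
in \cite{KPRG}. Its velocity decays like $1/|x|$, so it is not in $L^q$ for $q<2$. The
third polygon cuts off this tail. The expansion rate is only $e^{-O(\sqrt N)}$, but by
symmetry the third polygon disturbs the inner ones only at order $3^{-N}$.
\end{rmk}

\section{Proof of Theorem \ref{euler} for $d=2$: from point vortices to smooth flows}
\label{plane}

Let $\sigma=2/q-1-s$, so that $0<\sigma<1$.

\step{1} \emph{The initial seminorm.} Let $e$ be a unit vector. The field
$K_e=K(\cdot-e)-K$ has two singularities of order $1/|x|$ and is $O(|x|^{-2})$ at
infinity. Thus $K_e\in L^q(\R^2)$ for $1<q<2$. By homogeneity,
$\norm{K(\cdot+h)-K}_q=C|h|^{2/q-1}$, and so
\[
\norm{K_e(\cdot+h)-K_e}_q\le C\min(1,|h|^{2/q-1}).
\]
Under \eqref{r2} it follows that $C_0=[K_e]$ is finite. By (P1),
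$[K(\cdot-x)-K]=C_0|x|^\sigma$.

Apply Proposition \ref{expand} with $r_0=\gamma^{-1/\sigma}$. Denote the positions and
circulations of the $3N$ vortices by $x_k(t)$ and $\Gamma_k$. Since $\sum_k\Gamma_k=0$,
we have $U^{\rm pv}(0)=\sum_k\Gamma_k\big(K(\cdot-x_k(0))-K\big)$. Hence
\begin{equation}\label{init}
[U^{\rm pv}(0)]\le C_0\sum_k|\Gamma_k|\,|x_k(0)|^\sigma
\le2\pi C_0\big(2\gamma r_0^\sigma+4^\sigma\big)\le12\pi C_0 .
\end{equation}

\step{2} \emph{The final seminorm.} Let $h=(10,0)$. The annulus $A$ has area
$\pi/(3\gamma)$, and $A+h\subset\{|\zeta|\ge9\}$. By \eqref{jet},
\begin{equation}\label{fin}
\norm{U^{\rm pv}(T,\cdot+h)-U^{\rm pv}(T)}_{L^q(A)}\ge\tfrac12\gamma^{1-1/q}.
\end{equation}

\step{3} \emph{Smooth vorticity.} Keep $N$ fixed, and let $U^\epsilon$ be the flow in
Section \ref{aux}(c). Its vorticity is smooth, compactly supported and of zero integral,
so $U^\epsilon$ is a smooth Euler flow. Since $U^\epsilon(0)=\phi_\epsilon*U^{\rm pv}(0)$,
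we have $[U^\epsilon(0)]\le12\pi C_0$ by (P1) and \eqref{init}.

At time $T$, the $k$th piece of vorticity has one sign and integral $\Gamma_k$, and its
support shrinks to $x_k(T)$ as $\epsilon\to0$. By the Biot--Savart law,
$U^\epsilon(T)\to U^{\rm pv}(T)$ uniformly on the compact set $A\cup(A+h)$. So
\eqref{fin} and (P2) give
\[
[U^\epsilon(T)]\ge c\,\gamma^{1-1/q}\qquad\text{for small }\epsilon,
\]
with $c>0$ independent of $N$. Since $q>1$ and $\gamma\to\infty$, we may fix first $N$
and then $\epsilon$ so that $[U^\epsilon(T)]>\Lambda[U^\epsilon(0)]$.

\step{4} \emph{Compact support.} Write $U^\epsilon(0)=\nabla^\perp\psi$, where $\psi$ is
the logarithmic potential of the vorticity. As the vorticity has zero integral,
$\nabla^k\psi=O(|x|^{-1-k})$ at infinity. Let $\chi\in C_c^\infty(\R^2)$ equal $1$ on
$B_1$, and let $U_L$ be the smooth Euler flow with datum
$\nabla^\perp(\chi(\cdot/L)\psi)$. Since $q>1$, we have $U_L(0)\to U^\epsilon(0)$ in
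$W^{1,q}\cap L^2$ as $L\to\infty$. Hence $[U_L(0)]\to[U^\epsilon(0)]$ by (P2). The energy
estimate for the difference of two Euler flows gives
\[
\norm{U_L(T)-U^\epsilon(T)}_2\le
\exp\Big(\int_0^T\norm{\nabla U^\epsilon}_\infty dt\Big)\norm{U_L(0)-U^\epsilon(0)}_2\to0 .
\]
By (P3), $[U_L(T)]>\Lambda[U_L(0)]$ for large $L$. \qed

\section{Proof of Theorem \ref{inflation}: a local relative energy estimate}
\label{transplant}

We may assume $D=B_{R_0}$. Put $\sigma=d/q-1-s>0$.

\step{1} \emph{Choice of the datum.} Take $U$ from Theorem \ref{euler} with
$\Lambda=4/\varepsilon^2$. Choose $\kappa>0$ with $\kappa[U(0)]=\varepsilon/2$. Then
\begin{equation}\label{big}
\kappa[U(T)]>2/\varepsilon .
\end{equation}
For $0<\delta<1$ define
\[
a=\kappa\delta^{s-d/q},\qquad T_\delta=T\delta/a,\qquad
V(t,x)=a\,U(at/\delta,x/\delta),\quad 0\le t\le T_\delta .
\]
The field $V$ solves the Euler equations, and $a\delta=\kappa\delta^{-\sigma}\to\infty$
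as $\delta\to0$. By scaling, $[V(0)]=\varepsilon/2$ and
$\norm{V(0)}_q=\kappa\delta^s\norm{U(0)}_q$. Thus, for small $\delta$, the datum
$z_0=V(0)$ lies in $C_c^\infty(D)$, its norm in $X(\R^d)$ is at most $\varepsilon$, and
$T_\delta<\varepsilon$.

Constants $C$ below may depend on $U,\varepsilon,\nu,y_e,R_0$ and the indices, but not
on $\delta$ or on the solution $z$. By scaling and \eqref{tail},
\begin{equation}\label{Vb}
\sup_{t\le T_\delta}\norm{V(t)}_{L^q(\R^d)}\le C,\qquad
\int_0^{T_\delta}\norm{\nabla V}_\infty dt\le C .
\end{equation}
Put $\ell(t)=1+\norm{\nabla V(t)}_{L^2(\R^d)}^2+\norm{V(t)}_{L^3(\R^d)}^3$ and
$\mu_\delta=\int_0^{T_\delta}\ell\,dt$. Then
\begin{equation}\label{mu}
\frac{\mu_\delta}{a^2\delta^d}\le
C\Big(\frac{\delta^{4-d}}{(a\delta)^3}+\frac1{a\delta}+\delta\Big)\longrightarrow0 .
\end{equation}

Suppose the theorem is false. Then for each small $\delta$ there is a local solution
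$z$ with datum $V(0)$ such that
\begin{equation}\label{contra}
\norm{z(t)}_{X(D)}\le1/\varepsilon\qquad\text{for a.e. }t\in(0,T_\delta).
\end{equation}
By \eqref{Vb} and \eqref{contra}, the remainder $r=z-V$ satisfies
\begin{equation}\label{rq}
\norm{r(t)}_{L^q(D)}\le C\qquad\text{for a.e. }t\in(0,T_\delta).
\end{equation}

\step{2} \emph{Removal of the harmonic pressure.} Put
\[
G=\nu\nabla z-r\otimes z-V\otimes r-y_e\otimes z-z\otimes y_e .
\]
Then $G\in L^2((0,T_\delta)\times D)$, because $z\in\calE$. Note that
$r\otimes z+V\otimes r=z\otimes z-V\otimes V$. By \eqref{weak} and the Euler equations,
$r(t)-\int_0^t\dv G\,dt'$ annihilates all divergence free test fields in $D$, for a.e.\
$t$. It is therefore a gradient.

Fix $R_0/2\le R'<R\le R_0$. In Steps 2--4, spatial norms are taken on $B_R$ unless
stated otherwise. We write $C_*$ for quantities of the form $C(R-R')^{-k}$, with $C$ and
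$k$ independent of $R,R'$. Let $\Pi$ be the operator of Section \ref{aux}(d) on $B_R$,
and put
\[
H=\nabla\Pi r,\qquad v=r-H,\qquad \pi_0=\Pi\dv G .
\]
Applying $I-\nabla\Pi$ to the gradient found above, we obtain
\begin{equation}\label{veq}
v_t=\dv G-\nabla\pi_0\ \text{ in }L^2(0,T_\delta;H^{-1}(B_R)),\qquad \dv v=0,\qquad v(0)=0.
\end{equation}
Choose $\chi\in C_c^\infty(B_{(R+R')/2})$ with $0\le\chi\le1$, $\chi=1$ on $B_{R'}$ and
$|\nabla\chi|\le C_*$. The field $H$ is harmonic, and $\norm{H}_q\le C$ by \eqref{Pi} and
\eqref{rq}. Interior estimates give
\begin{equation}\label{H}
|H|+|\nabla H|\le C_*\qquad\text{on }B_{(R+R')/2}.
\end{equation}
From \eqref{Pi} we also have
\begin{equation}\label{vp}
\norm{v}_3\le C\norm{r}_3,\qquad
\norm{\pi_0}_{3/2}\le C\big(1+\norm{\nabla r}_2+\norm{\nabla V}_2+\norm{r}_3^2+\norm{V}_3^2\big).
\end{equation}

\step{3} \emph{The energy inequality.} We have $\chi v\in L^2_tH^1_0$ and
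$(\chi v)_t\in L^2_tH^{-1}$. So $\norm{\chi v}_2^2$ is absolutely continuous, vanishes at
$t=0$, and satisfies
\[
\frac12\frac d{dt}\norm{\chi v}_2^2=-\int G:\nabla(\chi^2v)\,dx+\int\pi_0\,v\cdot\nabla\chi^2\,dx .
\]
Write $G=\nu\nabla v-v\otimes z-V\otimes r+G_1$, where
\[
G_1=\nu\nabla H+\nu\nabla V-H\otimes z-y_e\otimes z-z\otimes y_e .
\]
By \eqref{H}, $|G_1|\le C_*(1+|z|+|\nabla V|)$ on the support of $\chi$. Using
$\dv z=\dv r=0$ and $r=v+H$, we estimate the five terms as follows:
\begin{align*}
-\nu\int\nabla v:\nabla(\chi^2v)&\le-\tfrac{3\nu}4\norm{\chi\nabla v}_2^2+C_*\norm{v}_2^2,\\
\int(v\otimes z):\nabla(\chi^2v)&=\tfrac12\int|v|^2z\cdot\nabla\chi^2
   \le C_*\norm{v}_3^2\norm{z}_3,\\
\int(V\otimes r):\nabla(\chi^2v)&=-\int\chi^2\big((r\cdot\nabla)V\big)\cdot v
   \le\norm{\nabla V}_\infty\norm{\chi v}_2^2+C_*\norm{\nabla V}_2\norm{v}_2,\\
-\int G_1:\nabla(\chi^2v)&\le\tfrac\nu4\norm{\chi\nabla v}_2^2
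   +C_*\big(1+\norm{z}_2^2+\norm{\nabla V}_2^2+\norm{v}_2^2\big),\\
\int\pi_0\,v\cdot\nabla\chi^2&\le C_*\norm{\pi_0}_{3/2}\norm{v}_3 .
\end{align*}
Together with \eqref{vp}, $z=r+V$ and Young's inequality, this yields
\begin{equation}\label{en}
\frac d{dt}\norm{\chi v}_2^2+\nu\norm{\chi\nabla v}_2^2\le
2\norm{\nabla V}_\infty\norm{\chi v}_2^2
+C_*\big(\ell+\norm{r}_3^3+\norm{\nabla r}_2\norm{r}_3\big).
\end{equation}

\step{4} \emph{Absorption.} By the Gagliardo--Nirenberg inequality and \eqref{rq},
\[
\norm{r}_3\le C\norm{r}_q^{1-\theta}\norm{r}_{H^1}^{\theta}\le C(1+\norm{\nabla r}_2)^{\theta},
\qquad
\theta=\begin{cases}1-q/3,&d=2,\\ (6-2q)/(6-q),&d=3.\end{cases}
\]
The hypothesis $q>d/2$ says exactly that $\theta<2/3$. So the last two terms in
\eqref{en} grow less than quadratically in $\norm{\nabla r}_2$. For each fixed $\eta>0$,
Young's inequality bounds their contribution by $\eta\norm{\nabla r}_2^2+C_*$.

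Let $Y(R)=\int_0^{T_\delta}\norm{\nabla r}_{L^2(B_R)}^2dt$. By \eqref{H},
$Y(R')\le2\int_0^{T_\delta}\norm{\chi\nabla v}_2^2dt+C_*\mu_\delta$. We apply Gronwall's
inequality to \eqref{en}. By \eqref{Vb}, the Gronwall factor is bounded independently of
$\delta,R,R'$. Fixing $\eta$ small, we get
\begin{equation}\label{hole}
\sup_{t\le T_\delta}\norm{\chi v(t)}_2^2+Y(R')\le\tfrac12Y(R)+C(R-R')^{-k}\mu_\delta .
\end{equation}
The function $Y$ does not depend on $\Pi$ or $\chi$, and $Y(R_0)<\infty$. The iteration
lemma gives $Y(3R_0/4)\le C\mu_\delta$. Now use \eqref{hole} and \eqref{H} once more,
with $R=3R_0/4$ and $R'=R_0/2$. For a.e.\ $t\in(0,T_\delta)$ we obtain
\begin{equation}\label{close}
z=V+v+H\ \text{ on }B_{R_0/2},\qquad
\norm{v(t)}_{L^2(B_{R_0/2})}^2\le C\mu_\delta,\qquad
\norm{H(t)}_{L^\infty(B_{R_0/2})}\le C .
\end{equation}

\step{5} \emph{Conclusion.} Choose $t_\delta\in((1-\delta)T_\delta,T_\delta)$ at which
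\eqref{contra} and \eqref{close} hold. Extend $z(t_\delta)$ to a field $Z$ with
$\norm{Z}_{X(\R^d)}\le2/\varepsilon$, and put $Z_\delta(x)=a^{-1}Z(\delta x)$. By (P1),
$\kappa[Z_\delta]=[Z]\le2/\varepsilon$. For each fixed $L$ and small $\delta$,
\eqref{close} gives
\[
\norm{Z_\delta-U(at_\delta/\delta)}_{L^2(B_L)}\le
C\Big(\frac{\mu_\delta}{a^2\delta^d}\Big)^{1/2}+\frac{CL^{d/2}}a .
\]
The right side tends to $0$ by \eqref{mu}, and $at_\delta/\delta\to T$. Hence
$Z_\delta\to U(T)$ in $L^2_{\rm loc}(\R^d)$. By (P3), $\kappa[U(T)]\le2/\varepsilon$.
This contradicts \eqref{big}. \qed

\section{Proof of Theorem \ref{positive}: the feedback $z$-problem when
$2/p+d/q\le3$}\label{suff}

Here $s=2-2/p\ge d/q-1$ and $0<s<1$. All spaces are taken on $\Omega$.

\step{1} \emph{The product estimate.} We have
\begin{equation}\label{prod}
\norm{P_q(v\cdot\nabla)w}_q\le C_2\norm{v}_X\norm{w}_{W^{2,q}} .
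\end{equation}
This follows from H\"older's inequality in each of three cases. If $q<d$, use
$X\hookrightarrow L^d$ and $W^{1,q}\hookrightarrow L^{dq/(d-q)}$. If $q=d$, then
$X\hookrightarrow L^b$ for some $b>d$, and $W^{1,d}$ embeds in every Lebesgue space with
finite exponent. If $q>d$, use $W^{1,q}\hookrightarrow L^\infty$, as in \cite{LPT}.

\step{2} \emph{Existence and decay.} Put $\widetilde\gamma=1/(4C_1)$ and
$\rho=1/(8C_1^2C_2)$. Let $\norm{z_0}_X\le\rho$ and $R=2C_1\norm{z_0}_X$, so that
$C_1C_2R\le1/4$. For $w\in\BX$, let $\mathcal Fw$ solve the linear problem of Section
\ref{aux}(a) with
\[
g=\widetilde\gamma w-e^{-\widetilde\gamma t}P_q(w\cdot\nabla)w .
\]
By \eqref{MR} and \eqref{prod}, on the ball $\norm{w}_{\BX}\le R$ we have
$\norm{\mathcal Fw}_{\BX}\le R/2+R/4+C_1C_2R^2\le R$. The Lipschitz constant of
$\mathcal F$ on this ball is at most $1/4+2C_1C_2R\le3/4$. Let $w$ be the fixed point.
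Then $z=e^{-\widetilde\gamma t}w$ lies in $\BX$, solves \eqref{zeq} with $u=Fz$, and
satisfies \eqref{decay} with $M=2C_1$.

\step{3} \emph{Uniqueness.} Let $z^\sharp\in\BX$ be another solution. The difference
$e=z^\sharp-z$ solves the linear problem with zero datum and
$g=-P_q\big((z\cdot\nabla)e+(e\cdot\nabla)z^\sharp\big)$. Let $I$ be an interval at whose
left end $e$ vanishes. By \eqref{MR} and \eqref{prod}, the $\BX$-norm of $e$ on $I$ is at
most $\frac14+C_1C_2\norm{z^\sharp}_{L^p(I;W^{2,q})}$ times itself. This factor is less
than $1$ for all sufficiently short $I$. Hence $e=0$.

\step{4} \emph{Membership in $\calE$.} Since $s+1=(1-\frac p2)s+\frac p2\cdot2$, real
interpolation \cite{Tr} gives
\[
\norm{z}_{B^{s+1}_{q,1}}^2\le C\norm{z}_X^{2-p}\norm{z}_{W^{2,q}}^{p}.
\]
The right side is integrable in time. As $s+1\ge d/q$, we have
$B^{s+1}_{q,1}\hookrightarrow L^\infty\cap H^1$. Thus $z\in L^2_tH^1\cap L^2_tL^\infty$.
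Since also $z\in L^\infty_tL^2$, we conclude that $z\in L^4_{t,x}$. \qed

\section{Proof of Theorem \ref{main}: necessity of the condition $2/p+d/q\le3$}
\label{last}

Sufficiency is Theorem \ref{positive}. Let $2/p+d/q>3$. Then $0<s=2-2/p<d/q-1$, so
$d/2<q<d$, and \eqref{r2} or \eqref{r3} holds.

\step{1} Apply Theorem \ref{inflation} in a ball $D\subset\Omega\setminus\overline\omega$.
A controlled solution is a local solution in $D$, and
$\norm{\cdot}_{X(D)}\le\norm{\cdot}_{X(\Omega)}\le\norm{\cdot}_{X(\R^d)}$. This proves
(i). Taking $\varepsilon\le\min(\rho,M^{-1/2})$ shows that \eqref{decay} cannot hold for
any choice of $\rho$ and $M$.

\step{2} Choose disjoint balls $D_n$, $n\ge1$, with closures in
$\Omega\setminus(\overline\omega\cup\{x_*\})$, that shrink to $x_*$. Let
$z_{0,n}\in C_c^\infty(D_n)$ be given by Theorem \ref{inflation} with
$2^{-n}\varepsilon$ in place of $\varepsilon$. The series $z_0=\sum_nz_{0,n}$ converges in
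$\Bt$. Its sum has norm at most $\varepsilon$ and is smooth away from $x_*$.

Let $z$ be as in (ii). Whenever $2^{-n}\varepsilon<\tau$, it is a local solution in
$(0,2^{-n}\varepsilon)\times D_n$ with datum $z_{0,n}$. Hence
$\esssup_{0<t<\tau}\norm{z(t)}_{X(\Omega)}>2^n/\varepsilon$ for all large $n$. This proves
(ii). \qed

\appendix
\section{Proof of Theorem \ref{euler} for $d=3$: mixing of the axial velocity}\label{app}

\step{1} Let $(r,\vartheta)$ be the polar coordinates of $x'=(x_1,x_2)$. Fix a nonzero
function $b=b(r,\xi)\in C_c^\infty((1,2)\times(-1,1))$, and put
\begin{gather*}
v=rb\,e_\vartheta,\qquad P=-\int_r^\infty r'\,b(r',\xi)^2dr',\\
\Theta=b\cos(\vartheta-tb),\qquad k=r\,\partial_\xi\big(b\sin(\vartheta-tb)\big)e_\vartheta .
\end{gather*}
With primes denoting derivatives in $x'$, we have
\[
(v\cdot\nabla')v+\nabla'P=0,\qquad \Theta_t+v\cdot\nabla'\Theta=0,\qquad
\nabla'\!\cdot v=0,\qquad \nabla'\!\cdot k=\partial_\xi\Theta .
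\]
For $L\ge1$ let $W=(v-L^{-1}k,\Theta)$, with all functions evaluated at $\xi=x_3/L$. Then
$\dv W=0$. Fix $T\ge1$. On $[0,T]$, the residual $\mathcal R=W_t+(W\cdot\nabla)W+\nabla P$
and its derivatives are $O(1/L)$. Both $W$ and $\mathcal R$ are supported in
$Q_L=\{|x'|\le3,\ |x_3|\le L\}$. Hence $\norm{\mathcal R}_{H^3}\le C_TL^{-1/2}$.

Let $U$ be the smooth Euler flow with $U(0)=W(0)$. The usual $H^3$ energy estimate for
$E=U-W$ reads
\[
\frac d{dt}\norm{E}_{H^3}\le
C\big(\norm{W}_{W^{4,\infty}}+\norm{E}_{H^3}\big)\norm{E}_{H^3}+\norm{\mathcal R}_{H^3}.
\]
Since $\norm{W}_{W^{4,\infty}}\le C_T$, for large $L$ the flow $U$ exists on $[0,T]$ and
$\norm{E}_\infty\le C_TL^{-1/2}$.

\step{2} By (P2), $[U(0)]\le CL^{1/q}$, with $C$ independent of $T$ and $L$. Let
$h=e_1/T$. As $T\to\infty$, uniformly in $(x',\xi)$,
\[
\Theta(T,\cdot+h)-\Theta(T)=
2b\sin\big(\tfrac12\partial_1b\big)\sin\big(\vartheta-Tb-\tfrac12\partial_1b\big)+O(1/T).
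\]
The phase $b$ is nonstationary wherever the amplitude is nonzero. By the
Riemann--Lebesgue lemma, the integral of the square of this function tends to
$2\int b^2\sin^2(\frac12\partial_1b)\,dx'd\xi>0$. The function is bounded and supported in
$Q_1$, so its $L^q$-norm is bounded below for large $T$. Therefore
$\norm{W(T,\cdot+h)-W(T)}_{L^q(Q_L)}\ge cL^{1/q}$, with $c>0$ independent of $L$ and of
large $T$.

For fixed $T$, the contribution of $E$ to this norm is $o(L^{1/q})$. By (P2),
$[U(T)]\ge c'T^sL^{1/q}$ for large $L$, with $c'>0$ independent of $T$. Since $s>0$, it
suffices to choose first $T$ and then $L$ large. \qed

\end{document}
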